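# THE DETERMINISTIC ROUND COMPLEXITY OF COUPLED CONVEX ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a known convex set, of the average of $m$ convex 1-Lipschitz functions. Each function depends on a block of $d$ variables in the unit ball and has its own first-order oracle. The oracles work in parallel, and the computations of the master are not counted. Over all $m$, the worst-case number of rounds that deterministic methods need for accuracy $\varepsilon$ is
$$\min\{\varepsilon^{-2},\ \sqrt d\,\varepsilon^{-1},\ d\,\varepsilon^{-1/2}\}$$
up to powers of $\log(d/\varepsilon)$. The lower bound assumes $d\ge C\log^2(d/\varepsilon)$. The last two terms are attained by a disaggregated bundle method with a Gaussian-smoothed master problem. We also show that, at high accuracy and up to logarithmic factors, parallel and asynchronous calls give deterministic methods no worst-case gain until $m$ reaches $\sqrt d$. Beyond that point they do help, since $\tilde O(\sqrt m\,d^{5/4})$ rounds suffice.

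## 1. Introduction: context, related work and contributions

**1.1. Coupled oracles and disaggregated models.** Our subject is the problem
$$f_\star:=\min_{x\in X}f(x),\qquad f(x):=\frac1m\sum_{i=1}^m f^i(x^i).\tag{1}$$
Each $f^i:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz, and is known only through an oracle returning a value and a subgradient. The set $X$ is known, nonempty, compact and convex, and its points satisfy $\|x^i\|\le1$ for all $i$. It carries the coupling between the blocks, such as shared variables or linking constraints.

Bundle methods exploit this structure by keeping one cutting-plane model per oracle. Iutzeler, Malick and de Oliveira [11] use such disaggregated models to build asynchronous level methods. They prove convergence, and they observe numerically that both disaggregation and asynchronicity save time. Fischer and Helmberg [9] give an asynchronous method for components that depend on few variables. We ask how much can be gained from having separate oracles that work simultaneously.

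**1.2. Computational setting.** In a *round*, the master sends one point to each oracle and receives the answers. The points may be chosen separately. For $0<\varepsilon\le1/4$, let $\mathcal R(d,\varepsilon)$ be the least number of rounds such that, for every $m$ and $X$, some deterministic method always returns $x\in X$ with $f(x)\le f_\star+\varepsilon$.

We also consider *asynchronous* methods. Oracle $i$ then treats one call at a time, in time $\tau_i$, and the master may react to each answer immediately. If all $\tau_i$ equal 1, the calls started in $[t,t+1)$ form a round, so lower bounds on rounds are lower bounds on time.

The letters $c,C$ denote positive absolute constants, and $\Lambda:=\log(d/\varepsilon)$.

**1.3. Existing complexity bounds.** For one oracle, the complexity is $\min\{\varepsilon^{-2},d\}$ up to logarithmic factors [15]. Treating (1) as one black box thus takes $O(\varepsilon^{-2})$ rounds with subgradient or level methods [13], and $O(md\log(1/\varepsilon))$ rounds with the center of gravity method. Primal-dual splitting [6], with each proximal step computed by cutting planes, takes $\tilde O(d/\varepsilon)$ rounds. We know of no better published bound that is independent of $m$.

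For functions that share coordinates, Dong, Jiang, Lee, Padmanabhan and Ye [7] show that $\tilde O(md)$ calls suffice in total. Ghadiri et al. [10, Theorem 1.14] give a weighted version, which takes time $\tilde O(d\sum_i\tau_i)$. Both methods call one oracle at a time. Since each oracle is called only $\tilde O(d)$ times on average, one might hope to run these calls concurrently in $\tilde O(d)$ rounds. Interior point methods with sampled barriers take $\tilde O(\sqrt m\,\mathrm{poly}(d))$ rounds; see [7, Section 1.2].

**1.4. Contributions, organization.** Theorems 1 and 4 determine $\mathcal R(d,\varepsilon)$ up to powers of $\Lambda$, whenever $d\ge C\Lambda^2$:

| accuracy | rounds |
|---|---|
| $\varepsilon\ge d^{-1/2}$ | $\varepsilon^{-2}$ |
| $d^{-1}\le\varepsilon\le d^{-1/2}$ | $\sqrt d/\varepsilon$ |
| $\varepsilon\le d^{-1}$ | $d/\sqrt\varepsilon$ |

The first line is classical. The last one means that the error after $T$ rounds can be made $\tilde O(d^2/T^2)$, without smoothness and for any number of oracles.

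Theorem 3 rules out the hope expressed above. For $m\le c\sqrt d/\log(d\tau_{\max}/\tau_{\min})$, every deterministic asynchronous method needs time $cd\sum_i\tau_i$ for accuracy $1/(4m\sqrt d)$. Theorem 2 shows that the threshold $\sqrt d$ is sharp up to logarithms, since $\sqrt m\,d^{5/4}<md$ beyond it.

These are results on oracle complexity. The lower bounds do not cover randomized methods, and we make no claim about the arithmetic cost of the master.

Several tools come from earlier work.

- Our iterates are Gaussian Steiner points, that is, means of perturbed maximizers as in [12]. Lemma 2(i) adapts the movement bound of Bubeck, Klartag, Lee, Li and Sellke [4]. Related fast rates for one oracle in nondual geometries appear in [5].
- The determinant normalization is that of the $\ell$-position [8], and Lemma 3 constructs a Gaussian Wasserstein barycenter [1].
- Inner and outer approximations of each epigraph are combined in [7].
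- The lower bounds use the hidden directions of [14], a variant of the wall of [3], and the splitting of a chain among oracles [2, 17].

Section 2 introduces the master problem. Section 3 presents and analyzes the method, and Section 4 adapts it to high accuracy. Section 5 proves the lower bounds.

## 2. Disaggregated models: recalls and smoothed master problem

This section defines a master problem whose value increases by a controlled amount whenever an oracle cuts off its part of the iterate.

**2.1. Models and dual bounds.** After one round at the origin, we may assume $f^i(0)=0$, so that $|f_\star|\le1$. Put $D=d+1$, write $z=(x,r)\in\mathbb R^D$, and let $E^i$ be the epigraph of $f^i$. The symbol $\operatorname{av}$ denotes the average over $i$. We omit the index $i$ when discussing one block.

To *test* $z=(x,r)$ is to call the oracle at $x$. This gives a *cut* $\{\langle a,\cdot\rangle\le b\}\supset E$ with $\|a\|\le\sqrt2$ and $\langle a,z\rangle-b=f^i(x)-r$.

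The model $K^i$ is the intersection of $\{\|x\|\le2,\ |r|\le4\}$ with all cuts obtained from oracle $i$. Let $h^i$ be its support function. The model lies in the ball of radius 5, and it contains the unit ball around $(x,3)$ whenever $\|x\|\le1$. Hence
$$h^i(s)\ge\langle s,(x,3)\rangle+\|s\|\qquad\text{for }\|x\|\le1.\tag{2}$$

For multipliers $\lambda^i\in\mathbb R^d\times\{-1\}$, define the concave function
$$\ell(\lambda)=\min_{x\in X}\operatorname{av}\langle\lambda^i,(x^i,0)\rangle.$$
It satisfies
$$\ell(\lambda)\le\operatorname{av}\big(\langle\lambda^i,z^i\rangle+r^i\big)\qquad\text{whenever }x\in X.\tag{3}$$
In particular, $\ell(\lambda)-\operatorname{av}h^i(\lambda^i)\le f_\star$.

Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^D$. We repeatedly use the following fact. Adding an independent term $N\xi'$ to the argument of $h$ increases its expectation by an amount between $0$ and $5\|N\|_F$.

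**2.2. Smoothed master problem.** Given weights $0<\mu^i\le1/D$ and matrices with $\|N^i\|_F\le1$, the master solves the concave problem
$$\Psi:=\max_{\lambda,\ S^i\succ0}\ \ell(\lambda)-\operatorname{av}\Big[\mathbb E\,h^i(\lambda^i+S^i\xi+N^i\xi')-\mu^i\log\det(S^i/17)\Big].\tag{4}$$
At a solution, put $y^i=\nabla h^i(\lambda^i+S^i\xi+N^i\xi')$, which exists almost surely and belongs to $K^i$. The *iterate* is $z^i=(x^i,r^i):=\mathbb E\,y^i$.

**Lemma 1** (Solution of the master problem)**.** *The maximum in (4) is attained. At a solution, $x\in X$ and*
$$\mathbb E[y^i\xi^\top]=\mu^i(S^i)^{-1},\qquad\|\lambda^i\|\le13,\qquad\|S^i\|_F\le17,\qquad S^i\succeq\tfrac{\mu^i}{5}\mathrm{Id}.$$
*With $w:=\operatorname{av}(\mu^iD+\mathbb E\langle N^i\xi',y^i\rangle)$, we also have*
$$\Psi\le f^{\rm low}:=\ell(\lambda)-\operatorname{av}\mathbb E\,h^i(\lambda^i+S^i\xi+N^i\xi')=\operatorname{av}r^i-w\le f_\star.\tag{5}$$

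*Proof.* By (2) and (3), the objective is at most
$$3-\operatorname{av}\big[\mathbb E\|\lambda^i+S^i\xi\|-\mu^i\log\det(S^i/17)\big].$$
Since $\mathbb E\|\lambda+S\xi\|\ge\max\{\|\lambda\|,\sqrt{2/\pi}\,\|S\|_F\}$, its upper level sets are compact.

The objective depends on $S$ only through $SS^\top$. A solution is therefore stationary among all invertible matrices, which gives $\mathbb E[y\xi^\top]=\mu S^{-1}$. As $\|y\|\le5$, we get $\|\mu S^{-1}\|\le5$. Stationarity in $\lambda$ says that $x$ belongs to $X$ and gives equality in (3). By homogeneity of $h$,
$$\mathbb E\,h(\lambda+S\xi+N\xi')=\langle\lambda,z\rangle+\mu D+\mathbb E\langle N\xi',y\rangle .$$
This proves the equality in (5). Combined with (2), it also gives
$$\mathbb E\|\lambda+S\xi\|\le(3-r)+1+5\le13.$$
The bounds on $\lambda$ and $S$ follow, and so does $\Psi\le f^{\rm low}$. Finally, $f^{\rm low}\le\ell(\lambda)-\operatorname{av}h^i(\lambda^i)\le f_\star$. ∎

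Fix $\beta\ge5$ and put $\iota=10^3e^{-\beta^2/8}$. Suppose that new cuts change the support function of a block from $h$ to $h'$. We define the *gain* of the block by
$$\gamma:=\mathbb E\,\phi+\iota,\qquad\phi:=(h-h')(\lambda+S\xi+N\xi')\ge0.$$
Evaluating the new objective at the old solution shows that $\Psi$ increases by at least $\operatorname{av}\gamma^i-\iota$. The gains of simultaneous calls thus add up.

**Lemma 2** (Gain of a cut)**.** *Let $(a,b)$ be one of the new cuts.*

*(i) If $N$ is invertible, then $\langle a,z\rangle-b\le\beta\|N^{-1}a\|\,\gamma$.*

*(ii) If $\langle a,z\rangle-b\ge-\frac{\mu}{2\beta}\|S^{-1}a\|$, then $\gamma\ge\mu/(6\beta^2)$.*

*Proof.* Let $Z$ be standard normal, and let $\psi\ge0$ satisfy $\mathbb E\psi^2\le250^2$. Splitting at $|Z|=\beta$ and applying Cauchy–Schwarz twice gives, for $j=1,2$,
$$\mathbb E[\psi|Z|^j]\le\beta^j\mathbb E\psi+250\,(105\cdot2e^{-\beta^2/2})^{1/4}\le\beta^j\mathbb E\psi+\iota.\tag{6}$$
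This applies to $\phi$, because Lemma 1 gives $\mathbb E\phi^2\le100(13^2+17^2+1)$. Let $y'=\nabla h'(\lambda+S\xi+N\xi')$, so that $\langle a,y'\rangle\le b$.

(i) Gaussian integration by parts gives
$$\langle a,z\rangle-b\le\mathbb E\langle a,y-y'\rangle=\mathbb E[\phi\,\langle N^{-1}a,\xi'\rangle],$$
and (6) concludes.

(ii) Scale $(a,b)$ so that $\|S^{-1}a\|=1$. Then $\|a\|\le17$. Put $Z=\langle S^{-1}a,\xi\rangle$ and $s=b-\langle a,y'\rangle$. The hypothesis gives $0\le s\le171$, and integration by parts gives
$$\mathbb Es=b-\langle a,z\rangle+\mathbb E[Z\phi]\le\frac{\mu}{2\beta}+\beta\gamma .$$
Using Lemma 1, one more integration by parts and (6), we obtain
$$\mu=\mathbb E[Z\langle a,y\rangle]=\mathbb E[(Z^2-1)\phi]-\mathbb E[Zs]\le\beta^2\gamma+\beta\,\mathbb Es+\iota\le\frac\mu2+3\beta^2\gamma.\qquad∎$$

## 3. Disaggregated bundle method by Gaussian smoothing

The method runs in phases of $T$ iterations, and averages the iterates of each phase. An iterate that falls outside an epigraph is repaired in one of two ways. We can raise its last coordinate, at a cost in objective value. We can also mix it with a point lying deep inside the epigraph, produced by the previous phase. The second repair suffices for most blocks, and this is the source of the rate $d^2/T^2$.

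**3.1. Certificates and phases.** A phase has a gap parameter $\Delta\in(\varepsilon,5]$. We put
$$\theta=\frac1{100},\qquad\rho=\frac{3\beta}{\theta T},\qquad\mu=\frac{\theta\Delta}{D\beta^2},\qquad\sigma=\frac{\mu}{240\beta\sqrt D},\qquad\Gamma=\frac{\theta\sigma T}{4\beta}.$$
We will choose $T$ and $\beta$ so that
$$4T\iota\le\varepsilon,\qquad\beta^2\ge\log(10200\sqrt D/\mu),\qquad\rho\sqrt D\le\theta.\tag{7}$$

A *certificate of level $\Delta$* is a tuple $(\hat z,\hat\lambda,\hat S,I)$, with $I\subset\{1,\dots,m\}$, such that:

- **(C1)** $\hat x\in X$, $\hat z^i\in E^i$ for all $i$, and $\operatorname{av}\hat r^i\le f_\star+\Delta$.
- **(C2)** $\|\hat S^i\|_F\le17$ for all $i$, and $\ell(\hat\lambda)-\operatorname{av}\mathbb E\,h^i(\hat\lambda^i+\hat S^i\xi)\ge f_\star-\Delta$.
- **(C3)** For $i\notin I$, the matrix $\hat S^i$ is invertible, and every halfspace $\{\langle a,\cdot\rangle\le b\}\supset E^i$ satisfies $b-\langle a,\hat z^i\rangle\ge\sigma\|(\hat S^i)^{-1}a\|$.

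By (C1), $\hat x$ is a $\Delta$-solution. Condition (C2) persists when cuts are added. A certificate of level 5 is given by any $\hat x\in X$, with $\hat r^i=1$, $\hat\lambda^i=(0,-1)$, $\hat S^i=0$ and $I=\{1,\dots,m\}$.

Let $V=\{0,1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$.

---

**Algorithm 1** One phase of the smoothed bundle method

1. Given a certificate of level $\Delta$, *flag* the blocks of $I$ and set $I^+=\emptyset$.
2. For $t=1,\dots,T$:

   ▷ *Step 1: compute the iterate.* Solve (4) with $\mu^i=\mu$, with $N^i=\rho\,\mathrm{Id}$ for flagged blocks, and with $N^i=\theta\hat S^i$ for the others. This gives $\lambda_t,S_t,z_t$.

   ▷ *Step 2: call the oracles.* For each $i$, choose a unit vector $u^i_t$ by the rule below and set $p^i_t=\frac{\mu}{2\beta}(S^i_t)^{-1}u^i_t$. Test the points $z^i_t\pm p^i_t$, and the points $(z^i_t+v\hat z^i)/(1+v)$ for $v\in V$. Add all the cuts to $K^i$.

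   ▷ *Step 3: update the flags.* If the gains satisfy $\gamma^i_1+\dots+\gamma^i_t>\Gamma$, put $i$ in $I^+$ and flag it. Set $e^i_t=\max\{f^i(x^i_t)-r^i_t,0\}$ if $i$ is now flagged, and $e^i_t=0$ otherwise.
3. Return $I^+$, the matrices $\hat S^+$ given blockwise by Lemma 3, and
$$\hat z^+=\frac13\hat z+\frac2{3T}\sum_t\big(z_t+(0,e_t)\big),\qquad\hat\lambda^+=\frac1T\sum_t\lambda_t .$$

---

The directions $u_t$ are chosen in each block as follows. Let $\mathcal N$ be a $\mu/(3400\sqrt D)$-net of the unit sphere. By (7), we can take $|\mathcal N|\le e^{D\beta^2}$. Say that $u_t$ *misses* $a\in\mathcal N$ if
$$|\langle u_t,S_t^{-1}a\rangle|<\frac{\|S_t^{-1}a\|}{10\sqrt D}.$$
A uniformly random unit vector misses a given $a$ with probability at most $1/10$. We can therefore choose $u_t$ so that $\sum_{a\in\mathcal N}2^{\text{number of misses of }a}$ grows by a factor of at most $1.1$. If $T\ge13D\beta^2$, each $a\in\mathcal N$ is then missed at most $T/4$ times in the phase.

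**Lemma 3** (Averaging ellipsoids)**.** *Given $S_1,\dots,S_T\succ0$, there are orthogonal matrices $U_t$ such that $\hat S^+=\frac1T\sum_tS_tU_t$ is invertible and*
$$\frac1T\sum_{t\in\mathcal T}\|S_t^{-1}a\|\ge\frac14\|(\hat S^+)^{-1}a\|$$
*for every vector $a$ and every set $\mathcal T$ of at least $T/2$ indices.*

*Proof.* Maximize $|\det\hat S^+|$ over matrices $U_t$ of operator norm at most 1. The maximum is positive. By first-order optimality, each $U_t$ maximizes $U\mapsto\operatorname{tr}((\hat S^+)^{-1}S_tU)$. Hence $U_t$ is orthogonal and $A_t:=(\hat S^+)^{-1}S_tU_t$ is symmetric positive definite. Moreover, $\sum_tA_t=T\,\mathrm{Id}$.

Scale $a$ so that $q=(\hat S^+)^{-1}a$ is a unit vector. Then
$$\|S_t^{-1}a\|=\|A_t^{-1}q\|\ge\langle q,A_t^{-1}q\rangle\ge1/\langle q,A_tq\rangle.$$
By Cauchy–Schwarz, the sum over $\mathcal T$ is at least $|\mathcal T|^2/T\ge T/4$. ∎

**3.2. Complexity analysis.** We show that a phase returns a certificate of level $3\Delta/4$.

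**Lemma 4** (Feasibility and depth)**.** *The output satisfies $\hat x^+\in X$, and each block of $\hat z^+$ lies in its epigraph. If $T\ge13D\beta^2$, the output also satisfies (C3).*

*Proof.* Convexity gives $\hat x^+\in X$. Fix a block, and say that it *fails* at iteration $t$ if $z_t+p_t$ or $z_t-p_t$ lies outside $E$. By Lemma 2(ii), a failure gives $\gamma_t\ge\mu/(6\beta^2)$.

Consider an iteration at the end of which the block is still unflagged. Suppose that the tested point with parameter $v\ge1$ lies outside $E$. By (C3), its cut satisfies
$$\langle a,z_t\rangle-b>v\,(b-\langle a,\hat z\rangle)\ge v\theta\sigma\|N^{-1}a\|.$$
Lemma 2(i) then gives $v\le\beta\gamma_t/(\theta\sigma)\le T/4$. Hence there is a least $v_t\in V$ whose point lies in $E$. If $v_t\ge2$, taking $v=v_t/2$ gives
$$v_t\le\frac{2\beta\gamma_t}{\theta\sigma}.$$
The same bound holds if $v_t=1$, because the block then fails. Set $v_t=0$ in all other iterations. The definition of $\Gamma$ gives $\sum_tv_t\le T/2$.

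Let $s=b-\langle a,\cdot\rangle$ be nonnegative on $E$. Then
$$\frac{3T}2\,s(\hat z^+)\ge\sum_t\big[s(z_t+(0,e_t))+v_t\,s(\hat z)\big].\tag{8}$$
Each term is nonnegative, by the definition of $e_t$ or of $v_t$. Thus $\hat z^+\in E$.

Now suppose that the block is not in $I^+$. It then fails at most $6\beta^2\Gamma/\mu\le T/4$ times. When it does not fail, $e_t=v_t=0$ and the corresponding term of (8) is at least $|\langle a,p_t\rangle|$.

Take $\|a\|=1$, and let $a'$ be a nearest point of $\mathcal N$. By Lemma 1,
$$\|S_t^{-1}(a-a')\|\le\frac1{680\sqrt D}\le\frac{\|S_t^{-1}a\|}{40\sqrt D}.$$
So $|\langle u_t,S_t^{-1}a\rangle|\ge\|S_t^{-1}a\|/(20\sqrt D)$ whenever $a'$ is not missed. At least $T/2$ iterations have neither a failure nor a miss of $a'$. Inequality (8) and Lemma 3 then yield
$$s(\hat z^+)\ge\frac23\cdot\frac{\mu}{40\beta\sqrt D}\cdot\frac14\|(\hat S^+)^{-1}a\|=\sigma\|(\hat S^+)^{-1}a\|.$$
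This implies (C3) at any smaller level as well. ∎

**Lemma 5** (Gap reduction)**.** *Suppose that*
$$\rho\sqrt D\,|I|/m\le\theta\Delta,\tag{9}$$
*and that either $I=\{1,\dots,m\}$ or*
$$\rho\sqrt D\le\theta\Gamma/3.\tag{10}$$
*Then $|I^+|/m\le2\Delta/\Gamma$, and the output satisfies (C1) and (C2) at level $3\Delta/4$. Under (10), the set $I^+$ also satisfies (9) at that level.*

*Proof. Part (i): total gain.* Let $P=\operatorname{av}\sum_t\gamma^i_t$. By Step 3, $|I^+|/m\le P/\Gamma$.

Evaluate the first master problem at $(\hat\lambda,\mu\,\mathrm{Id})$. By (C2), its value is at least
$$f_\star-\Delta-\mu D\big(5+\log(17/\mu)\big)-5\rho\sqrt D\,|I|/m.$$
By (7), the term containing $\mu D$ is at most $\theta\Delta$. Each iteration increases $\Psi$ by at least $\operatorname{av}\gamma_t^i-\iota$, and each new flag decreases it by at most $5\rho\sqrt D/m$. Since $\Psi\le f_\star$ throughout,
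$$P\le1.51\,\Delta+5\rho\sqrt D\,|I\cup I^+|/m.\tag{11}$$
Under either hypothesis, $\rho\sqrt D\,|I^+\setminus I|/m\le\theta P/3$. Hence $P\le2\Delta$. This proves both claims about $I^+$, and it gives
$$\rho\sqrt D\,|I^+\setminus I|/m\le\theta\Delta.$$

*Part (ii): cost of the repairs.* If a block is flagged before iteration $t$, Lemma 2(i) applied to the cut at $z_t$ gives $e_t\le\sqrt2\beta\gamma_t/\rho$. In the iteration where it becomes flagged, $e_t\le5$. Therefore
$$\frac1T\operatorname{av}\sum_te^i_t\le\frac1T\Big(\frac{2\sqrt2\beta\Delta}\rho+\frac{5\theta\Delta}\rho\Big)\le\theta\Delta.\tag{12}$$

*Part (iii): values of the iterates.* Let $R_t=\operatorname{av}r^i_t-f_\star$. By (5), $R_t\le w_t$. Define
$$B^i=\mathbb E\,h^i(\hat\lambda^i+\hat S^i\xi')-\langle\hat\lambda^i,z^i_t\rangle\ge0.$$
By (3) and (C2), $\operatorname{av}B^i\le R_t+\Delta$.

Since $y^i\in K^i$, the quantity $\mathbb E\langle N^i\xi',y^i\rangle$ is at most $\theta B^i$ for an unflagged block. It is at most $5\rho\sqrt D$ for a flagged one. Thus $w_t\le\theta\Delta+\theta(w_t+\Delta)+10\theta\Delta$, and
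$$R_t\le w_t\le13\theta\Delta.\tag{13}$$

*Part (iv): the new bounds.* Let $\bar R$ be the mean of the $R_t$. By Lemma 4 and (12),
$$0\le\operatorname{av}(\hat r^+)^i-f_\star\le\frac\Delta3+\frac23(\bar R+\theta\Delta).$$
With (13), this gives (C1) at level $3\Delta/4$. It also gives $\bar R\ge-(\frac12+\theta)\Delta$.

The function $\ell$ is concave, each $h^i$ is convex and nonincreasing in time, and $U_t\xi$ has the law of $\xi$. Hence the dual bound in (C2) for the output is at least
$$\frac1T\sum_tf^{\rm low}_t\ge f_\star+\bar R-13\theta\Delta\ge f_\star-\tfrac34\Delta.$$
Finally, $\|\hat S^+\|_F\le17$ in every block, by the triangle inequality. ∎

**Theorem 1** (Upper bound for any number of oracles)**.** *For all $d\ge1$ and $0<\varepsilon\le1/4$,*
$$\mathcal R(d,\varepsilon)\le C\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt d}{\varepsilon}\Lambda^3,\ \frac d{\sqrt\varepsilon}\Lambda^4\Big\}.$$

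*Proof.* The first bound is that of the projected subgradient method in the norm $(\operatorname{av}\|x^i\|^2)^{1/2}$.

For the others, run phases with $\Delta=5(3/4)^j$ until the level is at most $\varepsilon$. Take $\beta^2=C_0\Lambda$. For both choices of $T$ below, (7) holds if $C_0$ is large enough. There are $O(\Lambda)$ phases, and each iteration takes $O(\Lambda)$ rounds.

For the second bound, take $T=\lceil3\cdot10^4\beta\sqrt D/\varepsilon\rceil$, and start every phase with $I=\{1,\dots,m\}$. Then (C3) is empty, and (9) holds because $\rho\sqrt D\le\theta\varepsilon$. Lemma 5 applies.

For the third, take $T=\lceil10^6\beta^{5/2}D/\sqrt\varepsilon\rceil$. Condition (10) is equivalent to $T^2\ge8640\,\beta^5D^2/(\theta^4\Delta)$, so it holds in every phase. Also $T\ge13D\beta^2$, and (9) holds initially. Lemmas 4 and 5 apply by induction. ∎

## 4. High accuracy by discarding iterations

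Raising the last coordinate is what limits the accuracy of Algorithm 1. When $m$ is moderate, we can instead discard every iteration in which a flagged block fails.

**Theorem 2** (Upper bound at high accuracy)**.** *A deterministic method finds an $\varepsilon$-solution of (1) in $O\big(\sqrt m\,d^{5/4}\log^4(md/\varepsilon)\big)$ rounds.*

*Proof.* If $m<\sqrt D$, use the center of gravity method. Otherwise take
$$\beta^2=C_0\log(md/\varepsilon),\qquad T=\lceil10^6\beta^4\sqrt m\,D^{5/4}\rceil.$$
Then (7) holds for $C_0$ large, and $T\ge13D\beta^2$. The ratio
$$\chi:=\frac\Gamma\Delta=\frac{\theta^2T}{960\,\beta^4D^{3/2}}$$
is the same in all phases, and $\chi\ge4\theta$.

Run Algorithm 1 as long as (10) holds, which includes the first phase. This leaves $|I|/m\le2/\chi$. In the later phases we maintain $|I|/m\le4/\chi$ in place of (9), and we make two changes.

- Flagged blocks use $N^i=0$ and $\mu^i=\bar\mu:=\Gamma/(4D\beta^2)$ in (4). We have $\bar\mu\ge\mu$. Since (10) fails, $\Gamma<3$, so $\bar\mu\le1/D$.
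- An iteration is *discarded* if a block enters $I^+$ or a previously flagged block fails. Its cuts and gains are retained, but it is left out of the averages and of the miss counts. The phase ends when $T$ iterations have been kept.

Consider the first $2T$ iterations, or all of them if there are fewer. Flagging a block, initially or later, now lowers $\Psi$ by at most $\bar\mu D\log(85/\mu)/m\le\Gamma/(4m)$. The proof of (11) gives
$$P\le1.51\,\Delta+\frac\Gamma{4m}(|I|+|I^+|)\le2.51\,\Delta+P/4.$$
Thus $P\le4\Delta$ and $|I^+|/m\le4/\chi$.

By Lemma 2(ii), a failure of a flagged block has gain at least $\bar\mu/(6\beta^2)$. The number of discarded iterations is therefore at most
$$|I^+|+\frac{6\beta^2mP}{\bar\mu}\le\frac{100\,mD\beta^4}{\chi}\le T.$$
So the phase ends within $2T$ iterations.

In the kept iterations all $e^i_t$ vanish, so (12) is trivial. The proof of Lemma 4 applies to these iterations unchanged. The flagged blocks contribute at most $8\bar\mu D/\chi=2\Delta/\beta^2\le10\theta\Delta$ to $w_t$, so (13) also holds. Part (iv) of Lemma 5 then gives a certificate of level $3\Delta/4$. Counting phases and rounds as before concludes the proof. ∎

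## 5. Lower bounds for deterministic methods

We let a randomized adversary build the functions while a given deterministic method runs. With positive probability, all its answers agree with the final functions and the output of the method is inaccurate. Any such outcome is a fixed hard instance for that method.

**5.1. A resisting chain.** Let $d$ be large, $n=\lfloor(d-1)/2\rfloor$ and $L=\lfloor n/4\rfloor$. Take $k\ge2$ and $\zeta>0$ with
$$4k\zeta^2\le L^{-1/2},\tag{14}$$
and put $\alpha_j=L^{-1/2}-2j\zeta^2$, so that $\alpha_k\ge\alpha_0/2$.

A *chain* has variables $\eta\in[0,1]$ and $w_0,\dots,w_k$ in the unit ball of $\mathbb R^n$. It has $k$ oracles, and oracle $j$ depends on $(\eta,w_{j-1},w_j)$. The functions below are 2-Lipschitz and the blocks have norm at most 2. Rescaling to the setting (1) therefore divides errors by 4.

Each function is the maximum of 0 and of linear pieces added over time. When a call is answered, the adversary first adds the piece prescribed below, if any. It then returns the value and gradient of the oldest maximal piece. It also maintains orthonormal sets $G_0,\dots,G_k$, initially empty, and defines *keys* $\kappa_j\in G_j$ one after another.

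- *Waiting.* While $\kappa_{j-1}$ is undefined, a call to oracle $j$ at $(\bar\eta,\bar w_{j-1},\bar w_j)$ adds the *wall*
$$\zeta\langle\nu,w_{j-1}\rangle+\zeta\langle\nu',w_j\rangle-2\zeta^2\eta .$$
Here $\nu$ is the normalized projection of $\bar w_{j-1}$ onto the current $G_{j-1}^\perp$, and $\nu'$ is $\bar w_j$ normalized. Zero vectors are left unchanged.
- *Opening.* The chain is opened by supplying a unit vector $\kappa_0$ and setting $G_0=\{\kappa_0\}$.
- *Active period.* Let $j<k$. Once $\kappa_{j-1}$ is defined, each of the next $L$ answers of oracle $j$ adds a vector $g$ to $G_j$, together with the *link*
$$\langle\kappa_{j-1},w_{j-1}\rangle-\langle g,w_j\rangle-2\zeta^2\eta .$$
The vector $g$ is uniform among the unit vectors orthogonal to $G_j$ and to the components $\bar w_j$ of all calls of this period, including the current one. The last such $g$ is $\kappa_j$.
- *Closing.* Once $\kappa_{k-1}$ is defined, and before oracle $k$ answers again, a unit vector $\kappa_k$ is supplied. We set $G_k=\{\kappa_k\}$ and add the link with $g=\kappa_k$ to oracle $k$.

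Call a wall vector $\nu$ acting on $w_j$ *good* if, for the final set $G_j$,
$$|\langle\nu,g\rangle|\le\zeta\ \text{ for all }g\in G_j,\qquad\text{and}\qquad\Big|\sum_{g\in G_j}\langle\nu,g\rangle\Big|\le\zeta\sqrt L.$$

**Lemma 6** (Resisting chain)**.** *A wall vector acting on $w_j$, with $0<j<k$, is good with probability at least $1-ne^{-n\zeta^2/4}$.*

*If all wall vectors are good, then all answers agree with the final functions. If in addition the chain has been closed, these functions vanish at $\eta=1$, $w_j=\alpha_j\sum_{g\in G_j}g$, and their sum is everywhere at least*
$$\langle\kappa_0,w_0\rangle-\langle\kappa_k,w_k\rangle-(\alpha_0-\alpha_k)\eta.\tag{15}$$

*Proof.* A wall vector $\nu$ is orthogonal to the elements of $G_j$ drawn before it. Each later element is conditionally uniform on the unit sphere of a subspace of dimension at least $n/2$. Thus $\langle\nu,g\rangle$ is conditionally centered and sub-Gaussian with variance proxy $2/n$. Each of the $L+1$ required inequalities fails with probability at most $2e^{-n\zeta^2/4}$.

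For consistency, we check that no later piece exceeds an earlier answer. Consider a waiting call, and let $\bar w'$ be the projection of $\bar w_{j-1}$ used at that call. The new wall has value $\zeta\|\bar w'\|+\zeta\|\bar w_j\|-2\zeta^2\bar\eta$ there. Later walls are no larger, because $G_{j-1}$ only grows. Later links are no larger either, because goodness gives
$$\langle\kappa_{j-1},\bar w_{j-1}\rangle=\langle\kappa_{j-1},\bar w'\rangle\le\zeta\|\bar w'\|,\qquad|\langle g,\bar w_j\rangle|\le\zeta\|\bar w_j\|.$$
At a call of the active period, all later links have the same value as the current one. No piece is added after that period.

At the stated point, $\|w_j\|\le\alpha_j\sqrt L\le1$. Every link has value $\alpha_{j-1}-\alpha_j-2\zeta^2=0$, and every wall is at most $\zeta^2+\zeta^2-2\zeta^2=0$. Summing the links with $g=\kappa_j$ gives (15). ∎

**5.2. Few oracles: no gain from parallel calls.** A single chain forces the oracles to do their useful work one after another.

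**Theorem 3** (Asynchronous lower bound)**.** *Let $2\le m\le c\sqrt d/\log(d\tau_{\max}/\tau_{\min})$. Every deterministic asynchronous method needs worst-case time at least $cd\sum_i\tau_i$ for accuracy $1/(4m\sqrt d)$. This holds even when the oracles lie on a path and only neighbors share variables.*

*Proof.* Use one chain with $k=m$, placing the fastest oracle last. Take
$$\zeta^2=\frac{40}n\log(d\tau_{\max}/\tau_{\min}),$$
so that (14) holds. Open the chain at time 0 with a fixed $\kappa_0$, and fix $\eta=1$ and $w_0=\alpha_0\kappa_0$. Close it with a uniformly random unit vector.

The active period of oracle $j$ lasts at least $(L-1)\tau_j$. So the chain is not closed before time $\frac{L-1}2\sum_i\tau_i$. Stop the method before that time, let $\bar w$ be its output, and complete the construction with dummy calls to the active oracles.

There are at most $2d^2\tau_{\max}/\tau_{\min}$ wall vectors. By Lemma 6, and the same tail bound for $\kappa_m$, all are good with probability at least $3/4$. Since $\kappa_m$ is drawn after the output, $\langle\kappa_m,\bar w_m\rangle\le0$ with probability at least $1/2$.

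When both events occur, $f_\star=0$ and (15) is at least $\alpha_m$ at the output. After averaging and rescaling, the error is at least $\alpha_0/(8m)>1/(4m\sqrt d)$. ∎

The proof does not use that the output lies in the unit balls. It therefore also applies to the unconstrained setting of [7, 10], where it matches the time of their sequential methods up to logarithmic factors.

**5.3. Many oracles: routing between chains.** Condition (14) limits a chain to about $\sqrt d$ oracles. To go further, we arrange many chains in stages. The closing key of each stage selects the chains to be opened in the next.

**Theorem 4** (Matching lower bound)**.** *If $0<\varepsilon\le1/4$ and $d\ge C\Lambda^2$, then*
$$\mathcal R(d,\varepsilon)\ge c\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt d}\varepsilon,\ \frac d{\sqrt{\varepsilon\Lambda}}\Big\}.$$
*The hard instances have $m=O(\varepsilon^{-3/2}\Lambda)$ oracles.*

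*Proof. Part (i): parameters.* Let $W=\alpha_0/(4096\,\varepsilon)$. If $W<2$, then $\varepsilon\ge c/\sqrt d$, and the classical bound $c\min\{d,\varepsilon^{-2}\}$ for one oracle [15] suffices. Otherwise put
$$\zeta^2=\frac{40\Lambda}n,\qquad k=\Big\lfloor\min\Big\{W,\frac{\alpha_0}{4\zeta^2}\Big\}\Big\rfloor,\qquad J=\big\lfloor\sqrt{W/k}\big\rfloor .$$
Then (14) holds, and $k\ge2$ because $d\ge C\Lambda^2$. We show that $J(k-1)L$ rounds are necessary. This number is at least
$$\frac L4\sqrt{Wk}\ge c\min\Big\{\frac{\sqrt d}\varepsilon,\frac d{\sqrt{\varepsilon\Lambda}}\Big\}.$$

Let $Q=\lceil(d/\varepsilon)^8\rceil$, $H=32J$ and $M=\lceil9H\log Q\rceil$. For each *state* $q\in\{1,\dots,Q\}$, we fix a unit vector $\kappa(q)\in\mathbb R^n$ and a set $A(q)\subset\{1,\dots,MH\}$ of size $M$, such that:

- (a) for $q\ne q'$, we have $\langle\kappa(q),\kappa(q')\rangle\le1/2$ and $|A(q)\cap A(q')|\le2M/H$;
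- (b) for every unit vector $\nu$, at most a fraction $C(d/\varepsilon)^{-3}$ of the states satisfy $|\langle\nu,\kappa(q)\rangle|>\zeta$.

To obtain them, draw the vectors independently and uniformly. Let each $A(q)$ contain one random element from each of $M$ groups of size $H$. A given pair violates (a) with probability at most $e^{-n/8}+e^{-M/(3H)}\le2Q^{-3}$. For (b), the expected largest deviation over all halfspaces between a distribution on $\mathbb R^n$ and its empirical measure on $Q$ samples is at most $C\sqrt{n/Q}$ [16, Theorem 8.3.23]. Both properties thus hold with positive probability.

*Part (ii): the feasible set.* There are $J$ stages, each consisting of $MH$ chains. Hence $m=JMHk=O(\varepsilon^{-3/2}\Lambda)$.

A *path* is a sequence of states $\omega=(\omega_1,\dots,\omega_{J+1})$ with $\omega_1=1$. It assigns the values
$$(\eta,w_0,w_k)=\big(1,\ \alpha_0\kappa(\omega_s),\ \alpha_k\kappa(\omega_{s+1})\big)$$
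to the chains of stage $s$ with index in $A(\omega_s)$, and zero to all other chains. In the set $X$, these variables, taken over all chains, must form a convex combination of path assignments. The other $w_j$ are free in their unit balls, and the copies of a shared variable are equal.

*Part (iii): the adversary.* We may assume that every oracle is called in every round. In each round, the waiting oracles are answered first. The chains $A(\omega_1)$ of stage 1 are opened at the start with $\kappa(\omega_1)$.

The opened chains of stage $s$ complete their active periods together, after $(k-1)L$ rounds. The adversary then draws $\omega_{s+1}$ uniformly and closes them with $\kappa(\omega_{s+1})$. If $s<J$, it opens the chains $A(\omega_{s+1})$ of the next stage with the same vector.

Stop the method before round $J(k-1)L$, and complete the construction with dummy rounds. There are at most $2mJkL\le C\Lambda/\varepsilon^2$ wall vectors. Those in unopened chains are trivially good. By Lemma 6 and (b), all the others are good with probability at least $3/4$.

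In that case $f_\star=0$. Indeed, take the point of Lemma 6 in the opened chains and zero in the others. This point belongs to $X$, and all functions vanish there.

*Part (iv): the error.* Let $\mathcal L$ be the sum of the linear forms (15) over the opened chains. We evaluate it at the assignment of a path $\omega'$.

- A stage with $\omega'_s=\omega_s$ contributes $M\alpha_k\big(1-\langle\kappa(\omega_{s+1}),\kappa(\omega'_{s+1})\rangle\big)$. This is zero if $\omega'_{s+1}=\omega_{s+1}$, and at least $M\alpha_0/4$ otherwise.
- A stage with $\omega'_s\ne\omega_s$ has at most $2M/H$ chains used by both paths, and each contributes at least $-2\alpha_0$.

Thus $\mathcal L$ vanishes at $\omega$. Any other path first departs from $\omega$ at some stage, so its value is at least
$$M\alpha_0\Big(\frac14-\frac{4J}H\Big)=\frac{M\alpha_0}8.$$

Fix a representation of the output as a convex combination of paths. The last state $\omega_{J+1}$ is drawn afterwards, and at most one of its values gives $\omega$ a weight above $1/2$. So, with positive probability, all wall vectors are good and $\mathcal L\ge M\alpha_0/16$ at the output. After averaging and rescaling, the error is at least
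$$\frac{M\alpha_0}{64\,m}=\frac{\alpha_0}{2048\,J^2k}\ge2\varepsilon.\qquad∎$$
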